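# A Sharp Stability Threshold for Fixed-Budget Adaptive Sampling in Physics-informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers such as RAD and RSmote keep the training set of a physics-informed neural network at a fixed size by discarding as many points as they add. Retraining then changes the residual that selected the points. We derive the large-sample limit of this feedback loop and determine when it converges. Suppose that each iteration redraws a fraction $\alpha$ of the points according to the $k$-th power of the residual. The limiting loop converges for every problem if and only if
$$\alpha\le \frac{2}{1+\gamma}.$$
For training with a small penalty, $\gamma=k\le2$, under a condition that allows nonlinear PDEs. For a kernel model of order $m$ in dimension $d$, trained to zero loss on slightly displaced samples, $\gamma=2mk/d$. In the stable range, the loop without a uniform component reaches the optimal sampling density for the $L^k$ residual. Beyond the threshold, RAD can be worse than uniform sampling at every second iteration. We also prove that the limiting RSmote iteration never settles, while a variant that likewise needs no candidate pool converges.

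## 1. Introduction

Physics-informed neural networks (PINNs) [2] minimize a PDE residual at finitely many collocation points. Memory limits the number of points, so several widely used samplers work with a fixed budget. Residual-based adaptive distribution (RAD) [3] redraws the whole training set from a residual-dependent density. RSmote, introduced by Luo, Yang, Yuan, Xu and Hao [1], keeps the points with the largest residuals, oversamples them locally, and drops the rest.

Luo et al. give sufficient sample sizes for two fixed regions of different smoothness. This explains why a nonuniform allocation can help, but not whether an iterative sampler finds it. Their experiments show fluctuations for both methods and a strong dependence on the fraction of points kept. Other authors replace only part of the training set [5, 6], in the case of [6] expressly to prevent oscillations. Does the loop converge, how good is its limit, and how many points must be kept?

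The difficulty is that the residual responds to the sampling. A region that receives many points is fitted well, so it loses those points in the next iteration, and its residual returns. We make this response exact and analyze the resulting dynamics globally.

The contributions are as follows:

- **The closed loop.** We derive deterministic limits for the sampling density and the retrained residual in two training regimes (Propositions 1 and 2). For zero-loss training, this includes the exact leading constant of the residual error at random points.
- **A sharp threshold.** The limit converges for every problem exactly when $\alpha(1+\gamma)\le2$ (Theorem 1). If the inequality is strict and $\alpha<1$, convergence is geometric, with a factor depending only on $\alpha$ and $\gamma$.
- **Optimality and failure.** The equilibrium is optimal, up to an explicit factor due to any uniform component. Beyond the threshold, all iterates of RAD can miss the equilibrium error by an arbitrarily large factor.
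- **Local sampling.** RSmote fluctuates forever, and its time-averaged gain over uniform sampling is at most logarithmic in the concentration of the residual (Theorem 2). Residual-weighted SMOTE converges.

The results are asymptotic and concern models trained to essentially optimal loss, as in the analysis of [1]. They do not describe a fixed number of warm-started optimizer steps.

## 2. Preliminaries

### 2.1. Physics-informed neural networks

Let $\Omega$ be a compact convex body in $\mathbb R^d$ or the torus $\mathbb T^d$, with volume normalized to one. Write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. We consider a PDE $\mathcal N(u)=f$ and a class $\mathcal U$ of trial functions satisfying the boundary conditions. The residual is $r_u=f-\mathcal N(u)\in C(\Omega)$, and the training set is $X=\{x_1,\dots,x_N\}$.

**Penalized training.** Given $\mathcal R:\mathcal U\to[0,\infty)$ and $\mu>0$, training returns, measurably, any $u\in\mathcal U$ that minimizes
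$$\frac1{2N}\sum_{i=1}^N r_u(x_i)^2+\mu\mathcal R(u)$$
up to an error $\mu^3$.

**Assumption 1.** There are $\mathcal R_*,C_0\ge0$ and a nonzero $w\in L^\infty(\Omega)$ such that:

1. For each $M$, the set $\{r_u:\mathcal R(u)\le M\}$ is relatively compact in $C(\Omega)$.
2. For all $u\in\mathcal U$, we have $\mathcal R(u)\ge\mathcal R_*-\langle w,r_u\rangle-C_0\|r_u\|_2^2$.
3. For each $\phi$ in a dense subset of $C(\Omega)$, there are $u_\mu\in\mathcal U$ such that, as $\mu\to0$, $r_{u_\mu}/\mu\to\phi$ uniformly and $\mathcal R(u_\mu)\le\mathcal R_*-\mu\langle w,\phi\rangle+o(\mu)$.

Thus $w$ is a Lagrange multiplier for minimizing $\mathcal R$ subject to the PDE. Section 5 verifies the assumption for linear and nonlinear equations, including a case with tanh networks.

**Zero-loss training.** Let $\Omega=\mathbb T^d$ and $\mathcal N=I-\Delta$, and let $m>d/2$ be an integer. Training minimizes $\|(I-\Delta)^{(m+2)/2}u\|_2$ subject to $r_u=0$ on $X$. This is symmetric collocation with a periodic Matérn kernel. Here we assume that $w=(I-\Delta)^mf$ is bounded and nonzero. The trained residual $r$ vanishes on $X$, and the optimality condition is
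$$\langle(I-\Delta)^mr,v\rangle=\langle w,v\rangle\quad\text{for all }v\in H^m(\mathbb T^d)\text{ vanishing on }X.\tag{1}$$

### 2.2. Residual-based sampling methods

RAD samples with density proportional to $|r|^k/\int|r|^k+c$, and its recommended default is $k=c=1$ [3]. In practice this density is approximated on a large candidate pool. We assume that it is sampled exactly.

The convergence analysis of R3 sampling [4] holds the residual fixed. Failure-informed sampling [7] has error bounds in terms of prescribed tolerances. Greedy kernel collocation has convergence rates that account for refitting [8, 9], but it never discards points. We know of no earlier convergence theorem for RAD or RSmote that includes retraining.

Several ingredients below have classical precedents:

- Estimating a multiplier by a scaled residual is standard for penalty methods [10].
- Error formulas involving a negative power of a point density go back to quantization theory [11]. The order $2m$ in Proposition 2 is the known superconvergence order of kernel approximation; see [12].
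- Undamped reweighted least squares for finite-dimensional $\ell^p$ regression has a local stability barrier at $p=3$ [13]. This is the analogue of $\alpha=k=1$. A globally convergent modification uses a line search [14].
- As $\alpha\to0$, Lemma 2 becomes an inequality of the kind used to prove global stability of Ricker's population model [15].

### 2.3. Imbalanced learning

Given a parent point in a finite set, SMOTE [16] chooses one of its $K$ nearest neighbors and returns a uniform point on the segment between them. We keep $K$ fixed.

Partition $\Omega$ into $O(\delta^{-d})$ cells of diameter at most $\delta$. A point whose $K$-th neighbor is farther away than $\delta$ lies in a cell with at most $K$ points. Hence
$$\text{all but }O(K\delta^{-d})\text{ possible parents have all their offspring within distance }\delta.\tag{2}$$
This is a deterministic form of the copying effect studied in [17].

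RSmote with ratio $\lambda\in(0,1/2)$ keeps the $\lfloor\lambda N\rfloor$ points of largest absolute residual. It enlarges this class to $N-\lfloor\lambda N\rfloor$ points by SMOTE with uniformly chosen parents, and adds $\lfloor\lambda N\rfloor$ uniform points.

## 3. Fixed-budget sampling algorithm

### 3.1. Adaptive sampling algorithm

Fix a replacement fraction $\alpha\in(0,1]$ and a uniform share $\beta\in[0,1)$, and put $\kappa=1-\beta$. Throughout, we exclude $(\alpha,\beta)=(1,0)$, so that every iterate has a density bounded away from zero.

**Algorithm 1.**

1. Draw $N$ independent uniform points to form $X_0$.
2. For $t=0,1,\dots$, train on $X_t$ and call the residual $r_t$.
3. Form $X_{t+1}$ by treating the points independently. Keep each with probability $1-\alpha$, replace it by a uniform point with probability $\alpha\beta$, and replace it by an adaptive draw with probability $\alpha\kappa$.

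We consider three cases. If all sampling weights vanish, the adaptive draw is uniform.

| Case | Training | Adaptive draw | Range | $\gamma$ |
|---|---|---|---|---|
| Global | Penalized | Density $\propto\lvert r_t\rvert^k$ | $0<k\le2$ | $k$ |
| Local | Penalized | SMOTE in $X_t$, with parent probabilities $\propto\lvert r_t(x_i)\rvert^k$ | $1\le k\le2$ | $k-1$ |
| Interpolating | Zero-loss | Density $\propto\lvert r_t\rvert^k*\psi_N$ | $k>0$ | $2mk/d$ |

Here $\psi_N$ is the uniform density on a centered ball of radius $\delta_N$, where $\delta_N\to0$ and $N\delta_N^d\to\infty$. This displacement removes correlations between old and new points at the scale of their spacing, and our proof requires it.

RAD is the global case with $\alpha=1$ and $\beta=c/(1+c)$. The local case, like RSmote, evaluates the residual only at training points.

### 3.2. Feedback phenomenon

Put $a=|w|^k$ and $Z(\rho)=\int a\rho^{-\gamma}$, with the integrand set to zero where $a=0$. We will prove that in all three cases the limiting point densities satisfy
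$$\rho_0=1,\qquad \rho_{t+1}=(1-\alpha)\rho_t+\alpha\Big(\beta+\kappa\frac{a\rho_t^{-\gamma}}{Z_t}\Big),\qquad Z_t=Z(\rho_t).\tag{3}$$
The factor $\rho_t^{-\gamma}$ is the feedback from retraining. In the global and interpolating cases, $Z_t$ is the normalized error $\|r_t\|_k^k$, and $Z_0$ is the error of uniform sampling.

Note that $\rho_t\ge\underline\rho_t>0$, where $\underline\rho_0=1$ and $\underline\rho_{t+1}=(1-\alpha)\underline\rho_t+\alpha\beta$. For $z\ge0$, let $\rho^z\ge\beta$ be the pointwise solution of $(\rho^z-\beta)(\rho^z)^\gamma=za$.

**Property 1 (Equilibrium).** There is a unique $z_*$ for which $\rho_*=\rho^{z_*}$ is a probability density. This density is a fixed point of (3), and $Z_*=Z(\rho_*)$ satisfies
$$Z_{\min}\le Z_*\le\kappa^{-\gamma}Z_{\min},\qquad Z_{\min}:=\min_\rho Z(\rho)=\Big(\int a^{1/(1+\gamma)}\Big)^{1+\gamma}.$$
In particular, $\rho_*$ is optimal when $\beta=0$.

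*Proof.* The mass $\int\rho^z$ increases continuously and strictly from $\beta$ to infinity, which determines $z_*$. Integrating $\rho_*-\beta=z_*a\rho_*^{-\gamma}$ gives $z_*Z_*=\kappa$, so $\rho_*$ is a fixed point.

Hölder's inequality gives the formula for $Z_{\min}$, with equality for $\rho\propto a^{1/(1+\gamma)}$. Finally, $\rho_*^{1+\gamma}\ge z_*a$ implies $Z_*^{1+\gamma}\le z_*^{-\gamma}Z_{\min}$. Substitute $z_*=\kappa/Z_*$. ∎

## 4. Theoretical analysis

### 4.1. The loop under penalized training

Let $\pi_t$ be the empirical measure of $X_t$, and let $\operatorname{dist}$ metrize weak convergence of probability measures on $\Omega$.

**Proposition 1.** Suppose Assumption 1 holds, and consider the global or local case. For every $t$ and $\varepsilon>0$, and all sufficiently small $\mu$,
$$\lim_{N\to\infty}\mathbb P\Big(\operatorname{dist}(\pi_t,\rho_t\,dx)+\Big\|\frac{r_t}\mu-\frac w{\rho_t}\Big\|_2\ge\varepsilon\Big)=0.$$

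*Proof.* **Step 1: $N\to\infty$.** Fix $\mu$ and a horizon $T$. Comparison with one fixed trial function bounds the penalties of all trained functions. By Assumption 1(1), $(\pi_t,r_t)_{t\le T}$ therefore takes values in a compact metric space independent of $N$.

By Assumption 1(2), for every $u\in\mathcal U$,
$$\frac12\int r_t^2\,d\pi_t+\mu\big(\mathcal R_*-\langle w,r_t\rangle-C_0\|r_t\|_2^2\big)\le\frac12\int r_u^2\,d\pi_t+\mu\mathcal R(u)+\mu^3.\tag{4}$$
Put $\nu_t=|r_t|^kdx$ in the global case and $\nu_t=|r_t|^k\pi_t$ in the local case. Tested against any continuous function, the identity
$$\nu_t(\Omega)\big[\pi_{t+1}-(1-\alpha)\pi_t-\alpha\beta\,dx\big]=\alpha\kappa\nu_t\tag{5}$$
holds up to an error tending to zero in probability. This follows from conditional independence and Chebyshev's inequality. In the local case we also use (2) and the uniform bound on $r_t$.

Call a sequence with $\pi_0=dx$ that satisfies (4) and (5) a *$\mu$-orbit*. The expressions in these conditions are continuous in $(\pi_t,r_t)_{t\le T}$. Hence every limit law as $N\to\infty$ is supported on $\mu$-orbits.

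**Step 2: $\mu\to0$.** Take $\mu_j\to0$ and arbitrary $\mu_j$-orbits $(\pi_t^j,r_t^j)$. Suppose that, for some $t$ and all large $j$, $\pi_t^j$ has a density $\rho^j\ge\underline\rho_t$, and that $\rho^j\to\rho_t$ in $L^1$. This holds for $t=0$.

Set $\phi_j=r_t^j/\mu_j$. Insert $u_{\mu_j}$ from Assumption 1(3) into (4) and divide by $\mu_j^2$:
$$\frac12\int\rho^j\phi_j^2-\langle w,\phi_j\rangle-C_0\mu_j\|\phi_j\|_2^2\le\frac12\int\rho_t\phi^2-\langle w,\phi\rangle+o(1).$$
Thus $\|\phi_j\|_2$ is bounded. Since $\int w^2/\rho^j\to\int w^2/\rho_t$, completing the square gives
$$\limsup_j\int\rho^j\Big(\phi_j-\frac w{\rho^j}\Big)^2\le\int\rho_t\Big(\phi-\frac w{\rho_t}\Big)^2.$$
The right side has infimum zero over admissible $\phi$. Hence $\phi_j\to w/\rho_t$ in $L^2$, and $\rho^j\phi_j^2$ is uniformly integrable. As $k\le2$, Vitali's theorem gives
$$|\phi_j|^k\to a\rho_t^{-k},\qquad \rho^j|\phi_j|^k\to a\rho_t^{1-k}\qquad\text{in }L^1.$$
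These limits are nonzero, so (5) yields the induction hypothesis at time $t+1$.

The orbits were arbitrary, so convergence is uniform over all $\mu$-orbits. The portmanteau theorem completes the proof. ∎

### 4.2. The loop under zero-loss training

The residual now oscillates at the scale $h=N^{-1/d}$. For $x\in\mathbb T^d$, extend periodically and put
$$U^x(y)=h^{-2m}r(x+hy),\qquad Y^x=(X-x)/h,\qquad W^x(y)=w(x+hy).$$
With $\nabla^j$ denoting the tensor of derivatives of order $j$, define
$$\mathcal A_h(U,V)=\sum_{j=0}^m\binom mj h^{2(m-j)}\int_{\mathbb R^d}\nabla^jU\cdot\nabla^jV.$$

For $L\ge1$, let $\ell(y)=L+|y|$ and $\omega(y)=(1+|y|^2/L^2)^{-(m+d)/2}$. Let $\mathcal G$ consist of the $U\in H^m_{\rm loc}(\mathbb R^d)$ with
$$\|U\|_L:=\sum_{j=0}^m\|\omega\ell^{j-m}\nabla^jU\|_2<\infty.$$
This space is independent of $L$ and invariant under translations and dilations.

**Definition 1.** A locally finite set $Y$ is *$L$-dense* if every $y\in\mathbb R^d$ lies within distance $\epsilon\ell(y)$ of $Y$. Here $\epsilon=\epsilon(d,m)$ is fixed in Lemma 1. A function $U\in\mathcal G$ *solves $(h,Y,W)$* if it vanishes on $Y$ and $\mathcal A_h(U,V)=\int WV$ for every compactly supported $V\in H^m$ vanishing on $Y$.

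By (1) and periodization of test functions, $U^x$ solves $(h,Y^x,W^x)$.

We use Duchon's zeros estimate [18]. There are $\epsilon_0,C>0$, depending only on $d$ and $m$, with the following property. If $B$ is a ball of radius $R$, and every point of $B$ is within $\epsilon_0R$ of a zero of $V\in H^m(B)$, then
$$\|\nabla^iV\|_{L^2(B)}\le CR^{m-i}\|\nabla^mV\|_{L^2(B)},\qquad i<m.$$
Such estimates are also used to localize kernel interpolants in [19].

**Lemma 1.** For sufficiently small $\epsilon$, the following holds. Let $Y$ be $L$-dense and let $W$ be bounded. If $U$ solves $(h,Y,W)$, and either $h=0$ or $U$ is periodic, then
$$\|U\|_L\le CL^{m+d/2}\|W\|_\infty,\qquad |U(0)|\le CL^{2m}\|W\|_\infty.\tag{6}$$
For $h=0$, a solution exists and is unique.

*Proof.* Cover $\mathbb R^d$, with bounded overlap, by balls $B(y,C_1\epsilon\ell(y))$, where $C_1$ is large and $C_1\epsilon\le1/2$. For $V$ vanishing on $Y$, summing the zeros estimate gives
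$$\|\ell^{i-m}\nabla^iV\|_2\le C\epsilon\|\nabla^mV\|_2,\qquad i<m.\tag{7}$$
Leibniz's rule gives
$$\big|\omega^{\mp1}\nabla^j(\omega^{\pm1}V)-\nabla^jV\big|\le C\sum_{i<j}\ell^{i-j}|\nabla^iV|.$$
For $i<j\le m$ and $\eta>0$, Young's inequality gives $h^{m-j}\ell^{i-j}\le\eta h^{m-i}+C_\eta\ell^{i-m}$. By (7), the Leibniz error multiplied by $h^{m-j}$ has $L^2$ norm at most $C(\eta+C_\eta\epsilon)\mathcal A_h(V,V)^{1/2}$. Choosing first $\eta$ and then $\epsilon$ small, we obtain
$$\mathcal A_h(\omega^{-1}V,\omega V)\ge\tfrac12\mathcal A_h(V,V).\tag{8}$$

Take $V=\omega U$. We may test the equation with $\omega^2U$, by using cutoffs whose $i$-th derivatives are $O(\ell^{-i})$ and dominated convergence. Then (7) and (8) give
$$\tfrac12\|\nabla^mV\|_2^2\le\int W\omega V\le\|W\|_\infty\|\omega\ell^m\|_2\|\ell^{-m}V\|_2\le CL^{m+d/2}\|W\|_\infty\|\nabla^mV\|_2.$$
Together with (7), this proves the first bound in (6). The Sobolev inequality on $B(0,L)$ gives the second.

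For $h=0$, the form $\mathcal A_0(\omega^{-1}V,\omega V')$ is bounded and coercive on the space of $V$ that vanish on $Y$ and have $\ell^{j-m}\nabla^jV\in L^2$ for $j\le m$. The Lax–Milgram theorem gives existence, and (6) gives uniqueness. ∎

Let $\Phi_Y$ solve $(0,Y,1)$. Let $\Pi$ be a Poisson process of intensity one, and put $c_p=\mathbb E|\Phi_\Pi(0)|^p$.

**Proposition 2.** For $0<p<\infty$, we have $0<c_p<\infty$. In the interpolating case, for every $t$, $\pi_t\to\rho_t\,dx$ weakly and
$$N^{2mp/d}\int|r_t|^p\longrightarrow c_p\int|w|^p\rho_t^{-2mp/d},\tag{9}$$
both in probability. Formula (9) also holds for an independent sample from any density bounded away from zero, with that density in place of $\rho_t$.

*Proof.* **Step 1: Moments.** Each of the $N$ positions in $X_t$ independently holds a uniform draw with probability $\underline\rho_t$. Hence a ball of radius $R$ misses the periodic set $Y^x$ with probability at most $e^{-cR^d}$.

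If $Y^x$ is not $L$-dense, it misses a ball from a fixed family containing $O(1)$ balls of radius comparable to $2^jL$ for each $j\ge0$. This has probability at most $Ce^{-cL^d}$. By (6), all moments of $U^x(0)$ are bounded uniformly in $x$ and $N$.

The same argument applies to $\Pi$, so $c_p<\infty$. Uniqueness makes $\Phi_\Pi$ stationary, and its equation excludes $\Phi_\Pi\equiv0$, so $c_p>0$. Uniqueness also gives $\Phi_{sY}(0)=s^{2m}\Phi_Y(0)$. For a Poisson process of intensity $\rho$, the $p$-th absolute moment is therefore $c_p\rho^{-2mp/d}$.

**Step 2: Continuity.** Let $U_n$ solve $(h_n,Y_n,W_n)$ as in Lemma 1, with a common $L$. Suppose that $h_n\to0$, that $Y_n$ converges vaguely to a simple point configuration $Y$, and that $W_n$ is uniformly bounded and converges in $L^1_{\rm loc}$ to a constant $w_0$. We claim that $U_n(0)\to w_0\Phi_Y(0)$.

By (6), every subsequence has a further subsequence converging weakly in $H^m_{\rm loc}$ and locally uniformly. Its limit lies in $\mathcal G$ and vanishes on $Y$. A compactly supported test function vanishing on $Y$ can be made to vanish on $Y_n$ by subtracting finitely many bumps of fixed width whose heights tend to zero. The limit therefore solves $(0,Y,w_0)$. Since $Y$ is $L$-dense, uniqueness proves the claim.

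**Step 3: Averaging.** Assume inductively that $X_t$ can be coupled to an independent sample from $\rho_t$, with $o(N)$ expected disagreements. This holds for $t=0$. Put
$$E_N(x)=|U^x(0)|^p,\qquad E=c_p|w|^p\rho_t^{-2mp/d}.$$
Independently of the sample, choose $x$ uniformly and choose $x'-x$ with density $\psi_N*\psi_N$. Then
$$\mathbb E\|(E_N-E)*\psi_N\|_2^2=\mathbb E\big[(E_N-E)(x)\,(E_N-E)(x')\big].\tag{10}$$

Both $x$ and $x'$ are uniform. Thus, for fixed $R$, the expected number of disagreements within distance $Rh$ of either tends to zero. Also $x'-x\to0$ and $|x'-x|/h\to\infty$ in probability.

By the Poisson limit theorem and continuity of translations in $L^1$, $(x,Y^x,Y^{x'})$ converges in law to $(x,Y,Y')$. Given $x$, the sets $Y,Y'$ are independent Poisson processes of intensity $\rho_t(x)$. Moreover, $W^x$ and $W^{x'}$ tend to $w(x)$ in $L^1_{\rm loc}$, and $E(x')-E(x)\to0$, in probability.

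The density scales $L$ are tight by Step 1. Skorokhod's representation along subsequences and Step 2 show that the two factors in (10) have conditionally independent, conditionally centered limits. Step 1 supplies uniform integrability, so (10) tends to zero. Consequently,
$$\mathbb E\|E_N*\psi_N-E\|_2^2\to0.\tag{11}$$
Integrating in $x$ proves (9).

**Step 4: The next sample.** By (11) with $p=k$, the adaptive density converges to $a\rho_t^{-\gamma}/Z_t$ in $L^1$, in probability. Use the same replacement decisions in both samples. Given the past, maximally couple each adaptive draw to a draw from this deterministic density, independently over positions. This gives the required coupling at time $t+1$, and the coupling implies convergence of $\pi_{t+1}$.

Steps 1–3 also prove the last assertion, because a density bounded away from zero has a uniform mixture component. ∎

### 4.3. An inequality for one replacement step

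Put $q=2-3\alpha/2\in[1/2,2)$, and define $G$ by
$$G''(y)=y^{q-2},\qquad G(1)=G'(1)=0.$$
This nonnegative, strictly convex function extends continuously to $G(0)=1/q$ and satisfies
$$yG'(y)-qG(y)=y-1.\tag{12}$$

**Lemma 2.** Let $y>0$ and $g=1+\alpha(y-1)$. Then
$$gG(y/g)\le(1-\alpha)G(y),\qquad gG(yg^{-2/\alpha})\le G(y).$$
The second inequality is strict if $\alpha<1$ and $y\ne1$.

*Proof.* The first inequality follows from convexity, since $y/g=\frac{1-\alpha}g\cdot y+\frac{\alpha y}g\cdot1$. If $\alpha=1$, then $G(y)=2(\sqrt y-1)^2$ and the second is an identity.

Suppose $\alpha<1$, and write
$$n=2/\alpha,\qquad \nu=n-1>1,\qquad x=g-1,\qquad b=1+\nu x,\qquad\eta=yg^{-n}.$$
Then $2y=g+b$ and $nq=2\nu-1$. Regard $y$ and $\eta$ as functions of $g>1-\alpha$, and set
$$H=y^{-q}\big[G(y)-gG(\eta)\big],\qquad B=1-g^{-\nu}+\frac xy,\qquad J(\eta)=G(\eta)-n\eta G'(\eta).$$
Using (12) and $dy/dg=n/2$, we find
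$$\frac{dH}{dg}=\frac n2\,y^{-q}\big[B-\alpha J(\eta)\big],\qquad \eta J'(\eta)-qJ(\eta)=-1-\nu\eta.$$
Put $Q=b/(2yg)$, so that $d\log\eta/dg=-nQ$. Then
$$\frac d{dg}\Big(\eta^{-q}\big[B-\alpha J(\eta)\big]\Big)=\eta^{-q}S,\qquad S=\nu g^{-n}+y^{-2}+Q\big[(2\nu-1)B-2-2\nu\eta\big].$$
Both $H$ and $B-\alpha J(\eta)$ vanish at $g=1$. It suffices to prove $S>0$ for $g\ne1$, since $dH/dg$ then has the sign of $g-1$.

If $b\le0$, then $x<0$, $B<0$ and $Q\le0$, so $S>0$.

If $b>0$, collect terms to write $S=S_1-g^{-n}S_2$, where
$$S_1=\frac{2b+(\nu-1)\big[4yb+x(3b-4)\big]}{4gy^2},\qquad S_2=\frac{(2\nu-1)b}{2y}+\frac{\nu(\nu-1)x}g.$$
When $S_2<0$, we have $x<0$ and $b<1$, so $S>S_1>0$. When $S_2\ge0$, Bernoulli's inequality $g^\nu\ge b$ gives
$$S\ge S_1-\frac{S_2}{gb}=\frac{\nu(\nu-1)x^2\big[3gb+2y(b+\nu g)\big]}{4y^2g^2b}>0.$$
The identity follows by expansion, using $b-g=(\nu-1)x$ and $2gb-2y=x(b+\nu g)$. ∎

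### 4.4. Stability of sampling

**Theorem 1.** Let $a\ge0$ be bounded and nonzero, let $\gamma\ge0$, and let $\rho_t$ satisfy (3).

**(a) Convergence.** If $\alpha(1+\gamma)\le2$, then $\rho_t\to\rho_*$ almost everywhere and in $L^1$, and $Z_t\to Z_*$.

**(b) Rate.** If $\alpha(1+\gamma)<2$ and $\alpha<1$, there is $\theta<1$, depending only on $\alpha$ and $\gamma$, such that
$$\|\rho_t-\rho_*\|_1\le10\,\Lambda^{1+\gamma}\theta^{t/2},\qquad\Lambda=\|a\|_\infty/\|a\|_1.$$

**(c) Sharpness.** If $\alpha(1+\gamma)>2$, then for every $\beta$ there is an $a$ for which $\rho_t(x)$ diverges on a set of positive measure. If $\beta=0$, it diverges almost everywhere for every $a$ whose level sets have measure zero.

**(d) Full replacement.** If $\alpha=1$ and $\gamma>1$, then for every $M$ there is an $a$ such that $Z_t\ge MZ_*$ for all $t$, and $Z_t>Z_0$ for all even $t\ge2$.

*Proof of (a).* Put $\sigma_t=\rho_t-\beta$ and $z_t=\kappa/Z_t$. Then $\int\sigma_t=\kappa$ and $z_t\le\kappa/Z_{\min}$. Define
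$$\mathcal V_t(z)=z^{-q}\int_{\{\sigma_t>0\}}\sigma_t\,G\Big(\frac{za\rho_t^{-\gamma}}{\sigma_t}\Big).$$
By (3), $\sigma_t$ can vanish only where $a=0$, and the argument of $G$ is bounded for each $t$ and $z$. Identity (12) gives
$$\mathcal V_t'(z)=z^{-q-1}(zZ_t-\kappa).$$
Thus the normalizing constant $z_t$ minimizes $\mathcal V_t$. This allows us to freeze it for one step:
$$\mathcal V_{t+1}(z_{t+1})\le\mathcal V_{t+1}(z_t)=z_t^{-q}\int\sigma_t\,g_t\,G(\tilde y_t).\tag{13}$$
Here
$$y_t=\frac{z_ta\rho_t^{-\gamma}}{\sigma_t},\qquad g_t=1+\alpha(y_t-1),\qquad\tilde y_t=\frac{y_t}{g_t}\Big(1+\frac{\sigma_t}{\rho_t}(g_t-1)\Big)^{-\gamma},$$
and points with $g_t=0$ contribute zero.

Since $1+\gamma\le2/\alpha$, the number $\tilde y_t$ lies between $y_t/g_t$ and $y_tg_t^{-2/\alpha}$. For $\alpha<1$, convexity gives $g_tG(\tilde y_t)\le G(y_t)-D(y_t)$, where
$$D(y)=G(y)-g\max\{G(y/g),\,G(yg^{-2/\alpha})\},\qquad g=1+\alpha(y-1).$$
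For $\alpha=1$, we have $\beta>0$, and $\rho_t$ is uniformly bounded. Hence $\sigma_t/\rho_t\le\vartheta$ for some $\vartheta<1$, and the same estimate holds with
$$D(y)=G(y)-yG\big((1+\vartheta(y-1))^{-1}\big).$$
In both cases $D$ is continuous on $[0,\infty)$. By Lemma 2 and strict convexity, it is positive except at $1$.

Summing (13), and using the upper bound on $z_t$, gives
$$\sum_t\int\sigma_tD(y_t)<\infty.\tag{14}$$
Now $\int\sigma_t(y_t-1)=0$, and $D$ is bounded away from zero on each $[0,1-\delta]$. Therefore
$$e_t:=\int\sigma_t|y_t-1|=2\int\sigma_t(1-y_t)_+\longrightarrow0.$$
The function $\rho\mapsto\rho-\beta-z_ta\rho^{-\gamma}$ has slope at least one, so $\|\rho_t-\rho^{z_t}\|_1\le e_t$. Monotonicity in $z$ gives $\|\rho^{z_t}-\rho_*\|_1=|\int\rho^{z_t}-1|\le e_t$. Hence
$$\|\rho_t-\rho_*\|_1\le2e_t,\qquad z_t\to z_*,\qquad Z_t\to Z_*.\tag{15}$$

At a point with $a>0$, recursion (3) and $z_t\to z_*>0$ keep $\sigma_t$ and $y_t$ in compact subsets of $(0,\infty)$. By (14), $y_t\to1$, and hence $\rho_t\to\rho_*$, at almost every such point. Where $a=0$, we have $\sigma_t=(1-\alpha)^t\kappa\to0$.

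*Proof of (b).* Consider the ratio
$$\frac{g\max\{G(y/g),\,G(y/g^{1+\gamma})\}}{G(y)}.$$
By Lemma 2 and convexity, it is less than one for $y\ne1$. It equals $1-\alpha$ at $y=0$, and it tends to
$$\max\{(1-\alpha)^2,\,(1-\alpha(1+\gamma))^2\}<1$$
as $y\to1$. For $y>1$, its numerator is at most $\max\{(1-\alpha)G(y),gG(0)\}$. Its upper limit at infinity is therefore at most $\max\{1-\alpha,\alpha(1-q)_+/q\}<1$.

The ratio thus has supremum $\theta<1$, and (13) gives $\mathcal V_t(z_t)\le\theta^t\mathcal V_0(z_0)$. We also have $y_0\le\Lambda$, $G(y)\le2+y^2$, and $z_t/z_0\le Z_0/Z_{\min}\le\Lambda^\gamma$. Consequently,
$$\int\sigma_tG(y_t)\le3\Lambda^{2+2\gamma}\theta^t.$$
Since $G(y)\ge(1-y)^2/2$ on $[0,1]$, the Cauchy–Schwarz inequality gives $e_t\le2\sqrt6\,\Lambda^{1+\gamma}\theta^{t/2}$. Apply (15).

*Proof of (c).* First let $\beta=0$, so that $\alpha<1$, and suppose the level sets of $a$ are null. The quantities $\xi_t=a^{-1/(1+\gamma)}\rho_t$ follow the same scalar maps at almost every point:
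$$\xi_{t+1}=F_t(\xi_t),\qquad F_t(\xi)=(1-\alpha)\xi+\alpha z_t\xi^{-\gamma}.$$
The minimum of $F_t$ is a positive multiple of $z_t^{1/(1+\gamma)}$, so $Z_{t+1}\le CZ_t^{\gamma/(1+\gamma)}$. Thus $z_t$ is bounded away from zero, and each orbit stays in a compact subset of $(0,\infty)$.

If one orbit converges to $\bar\xi$, then $z_t\to\bar\xi^{1+\gamma}$, and every convergent orbit has this limit. Since $F_t'(\bar\xi)\to1-\alpha(1+\gamma)<-1$, the maps eventually expand distances in a fixed neighborhood of $\bar\xi$. Any two convergent orbits must therefore coincide from some time on. Each $F_t$ is at most two-to-one, so only countably many initial values give convergent orbits. These correspond to a null set of points.

Next let $\beta>0$ and $\alpha<1$. Take $a=A$ on a set of volume $v$ and $a=1$ elsewhere. The two values of the density are
$$\rho^{(1)}=\beta+\kappa s/v,\qquad\rho^{(2)}=\beta+\kappa(1-s)/(1-v),$$
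where
$$s_0=v,\qquad s_{t+1}=(1-\alpha)s_t+\alpha P(s_t),\qquad\frac{P}{1-P}=\frac{Av}{1-v}\Big(\frac{\rho^{(2)}}{\rho^{(1)}}\Big)^\gamma.$$
The unique fixed point $s_*(A)$ is analytic in $A>0$ and increases from $0$ to $1$. At that point,
$$-P'(s_*)\ge\gamma(1-s_*)\big(1-\beta/\rho^{(1)}\big).$$
If we choose $A$ so that $s_*=\sqrt v$, the right side tends to $\gamma$ as $v\to0$. For small $v$, the fixed point is therefore repelling on an open interval of values of $A$.

On this interval, convergence requires $s_t(A)=s_*(A)$ for some finite $t$. The analytic function $s_t-s_*$ is not identically zero, because $s_t\ge(1-\alpha)^tv$ while $s_*\to0$ as $A\to0$. All but countably many $A$ in the interval therefore give divergence. The case $\alpha=1$ follows from the next construction.

*Proof of (d).* For small $\delta$, choose disjoint sets $\Omega_1,\Omega_2$ of volumes $v_1=\delta^{3/(\gamma-1)}$ and $v_2=\delta$. Let $a$ be constant on each, with integrals $1$ and $\delta^2$, and zero elsewhere. Write $\rho_t^{(i)}$ for the density on $\Omega_i$. The next adaptive draw assigns masses to $\Omega_2$ and $\Omega_1$ in the ratio $\delta^2(\rho_t^{(1)}/\rho_t^{(2)})^\gamma$.

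If $\rho_t^{(1)}\le1$, this ratio is at most $\delta^2\beta^{-\gamma}$. For small $\delta$, it follows that
$$\rho_{t+1}^{(2)}\le1,\qquad\rho_{t+1}^{(1)}\ge\frac\kappa{2v_1},\qquad\rho_{t+2}^{(1)}\le\beta+\frac{\kappa}{v_1\delta^2}\Big(\frac{2v_1}\kappa\Big)^\gamma=\beta+C\delta<1.$$
Starting from $\rho_0=1$, this pattern repeats forever. At odd times, $Z_t\ge\delta^2$. At even times $t\ge2$,
$$Z_t\ge(\beta+C\delta)^{-\gamma}>1+\delta^2=Z_0.$$
Placing half the mass on each set and using Property 1 gives
$$Z_*\le(2/\kappa)^\gamma(v_1^\gamma+\delta^{2+\gamma})=o(\delta^2).$$
Taking $\delta$ small proves the claim. ∎

## 5. Applications

### 5.1. Elliptic equation

Let $\mathcal H$ be a Hilbert space, and let $\mathcal N:\mathcal H\to C(\Omega)$ be linear and compact with dense range. An example is the Dirichlet Laplacian on a ball, with $\mathcal H=H^s\cap H_0^1$ and $s>2+d/2$. Take $\mathcal R(u)=\frac12\|u\|_{\mathcal H}^2$. Suppose that the solution $u_*$ satisfies
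$$\langle u_*,v\rangle_{\mathcal H}=\langle w,\mathcal Nv\rangle\qquad\text{for all }v\in\mathcal H,$$
with $w$ bounded and nonzero. Then
$$\mathcal R(u)=\mathcal R(u_*)-\langle w,r_u\rangle+\tfrac12\|u-u_*\|_{\mathcal H}^2.$$
Assumption 1 follows by taking $\phi=\mathcal Nv$ and $u_\mu=u_*-\mu v$. It holds for any dense trial class $\mathcal U\subset\mathcal H$, since $u_\mu$ can be approximated within $\mu^2$.

By the Riesz theorem, every bounded nonzero $w$ arises from some source term. In the interpolating case, take $f=(I-\Delta)^{-m}w$. The counterexamples in Theorem 1 therefore occur for actual PDEs.

### 5.2. Reaction-diffusion equation

Consider $-\Delta u+u+u^3=f$ on $\mathbb T^d$, with a smooth solution $u_*\ne0$. Take $\mathcal R(u)=\frac12\langle(I-\Delta)^su,u\rangle$ with $s>2+d/2$, and put
$$\mathcal L=-\Delta+1+3u_*^2,\qquad w=\mathcal L^{-1}(I-\Delta)^su_*.$$
For $e=u-u_*$, we have $r_u=-\mathcal Le-3u_*e^2-e^3$. Testing with $e$ gives $\int(e^2+e^4/4)\le\|r_u\|_2^2$. Since $|e|^3\le e^2+e^4/4$,
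$$\mathcal R(u)\ge\mathcal R(u_*)+\langle w,\mathcal Le\rangle\ge\mathcal R(u_*)-\langle w,r_u\rangle-C_0\|r_u\|_2^2.$$
This proves Assumption 1(2). Sobolev embedding gives part (1), and $u_\mu=u_*-\mu\mathcal L^{-1}\phi$ gives part (3) for smooth $\phi$.

Again any dense trial class is allowed. By [20], this includes tanh networks of unrestricted finite width with inputs $(\cos2\pi x_j,\sin2\pi x_j)_{j\le d}$.

### 5.3. Hyper-parameter selection

Propositions 1 and 2 and Theorem 1 give the following conclusions for the limiting loop.

**RAD.** Under penalized training, RAD converges for every problem exactly when $k\le1$. Its empirical default $k=1$ is the largest such exponent. In the interpolating case, full replacement requires $k\le d/(2m)<1$.

**Mean-square residual.** Take $k=2$ and $\beta=0$. The threshold is $\alpha=2/3$ in the global case and $\alpha=2d/(d+4m)$ in the interpolating case. At or below the latter threshold,
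$$\lim_{t\to\infty}\lim_{N\to\infty}N^{4m/d}\|r_t\|_2^2=c_2\Big(\int|w|^{2d/(d+4m)}\Big)^{(d+4m)/d},$$
where the inner limit is in probability. Independent sampling from a fixed density bounded away from zero cannot give a smaller constant, even if the density is chosen with knowledge of the solution.

**Sampling without a pool.** The local rule converges for every $\alpha$ and every $1\le k\le2$. For $k=\alpha=1$, it reaches $\rho_*=\beta+\kappa|w|/\|w\|_1$ in one iteration. Its limiting residual profile satisfies $\|w/\rho_*\|_\infty\le\|w\|_1/\kappa$, whereas every probability density satisfies $\|w/\rho\|_\infty\ge\|w\|_1$.

### 5.4. Fluctuations of RSmote

Put $\chi=(1-\lambda)/\lambda>1$.

**Theorem 2.** Suppose Assumption 1 holds and the level sets of $|w|$ are null. For RSmote with penalized training and a uniform start, Proposition 1 holds with
$$\rho_0=1,\qquad\rho_{t+1}=\lambda+\chi\rho_t\mathbf 1_{P_t},\qquad P_t=\{|w|/\rho_t>\tau_t\},\qquad\int_{P_t}\rho_t=\lambda.\tag{16}$$
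For every $t$,
$$\|\rho_{t+1}-\rho_t\|_1\ge2(1-2\lambda).$$
Moreover, suppose that no set of volume $v\in(0,1)$ carries more than half of $\int w^2$, and put $T=1+\lceil\log_\chi(1/v)\rceil$. Then for every $t$,
$$\frac1T\sum_{s=t+1}^{t+T}\Big\|\frac w{\rho_s}\Big\|_2^2\ge\frac{\|w\|_2^2}{2\lambda^2T}.\tag{17}$$

*Proof.* In Step 1 of Proposition 1, also record the part $\pi_t^+\le\pi_t$ carried by the selected points and the residual cutoff $\hat\tau_t$. In every limit, $\pi_t^+$ has mass $\lambda$ and
$$\int(\hat\tau_t-|r_t|)_+\,d\pi_t^+=\int(|r_t|-\hat\tau_t)_+\,d(\pi_t-\pi_t^+)=0.$$
By (2), identity (5) is replaced by $\pi_{t+1}=\lambda\,dx+\chi\pi_t^+$.

Run Step 2 with the lower density bound $\lambda$. By induction, $\rho_t$ takes finitely many values, so the level sets of $|w|/\rho_t$ are null. Along any subsequence on which $\hat\tau_t/\mu$ converges to some $\tau\in[0,\infty]$, the density of $\pi_t^+$ therefore converges in $L^1$ to $\rho_t\mathbf 1_{\{|w|/\rho_t>\tau\}}$. The mass condition determines this set up to a null set, which proves (16).

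Next, $\int_{P_t}(\rho_{t+1}-\rho_t)\ge(\chi-1)\lambda=1-2\lambda$. Both densities have mass one, so the first bound follows.

On $E=P_t\cap\dots\cap P_{t+T-1}$, we have $\rho_{t+T-1}\ge\lambda\chi^{T-1}$. Hence $|E|\le\chi^{1-T}\le v$. At every point outside $E$, one of $\rho_{t+1},\dots,\rho_{t+T}$ equals $\lambda$. The sum in (17) is therefore at least $\lambda^{-2}\int_{\Omega\setminus E}w^2\ge\|w\|_2^2/(2\lambda^2)$. ∎

For example, let $|w|$ have null level sets and be sufficiently close, uniformly, to the indicator of a set of volume $3v$. Compared with uniform sampling, RSmote then improves the time-averaged mean-square residual by a factor of at most $O(\log(1/v))$. Stable global sampling with $k=2$ improves it by a factor of order $v^{-2}$.

The lower bound on the density fluctuations grows as $\lambda$ decreases, which is consistent with the trend reported in [1]. Those experiments use finitely many optimizer steps, so Theorem 2 makes no claim about the accuracy comparisons reported there.

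## 6. Conclusions

In the regimes studied here, the retrained residual is governed by a fixed function divided by a power of the sampling density. That power determines how quickly a fixed training set can be replaced. The limiting loop converges for every problem exactly when $\alpha\le2/(1+\gamma)$, and without a uniform component it reaches the density that minimizes $Z$. RAD can violate this condition. RSmote fluctuates because it drops the points from every region it has already fitted, and residual-weighted local oversampling removes this defect without a candidate pool.

Three questions remain open: bounds at finite $N$ that are uniform in the number of iterations, zero-loss training without the displacement, and the effect of warm starts with early stopping.

## References

[1] J. Luo, Y. Yang, Y. Yuan, S. Xu, W. Hao, An imbalanced learning-based sampling method for physics-informed neural networks, arXiv:2501.11222 (2025).

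[2] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686–707.

[3] C. Wu, M. Zhu, Q. Tan, Y. Kartha, L. Lu, A comprehensive study of non-adaptive and residual-based adaptive sampling for physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 403 (2023) 115671.

[4] A. Daw, J. Bu, S. Wang, P. Perdikaris, A. Karpatne, Mitigating propagation failures in physics-informed neural networks using Retain-Resample-Release (R3) sampling, ICML (2023), arXiv:2207.02338.

[5] T. N. K. Nguyen, T. Dairay, R. Meunier, C. Millet, M. Mougeot, Fixed-budget online adaptive learning for physics-informed neural networks. Towards parameterized problem inference, arXiv:2212.11776 (2022).

[6] W. Chen, A. Howard, P. Stinis, Self-adaptive weighting and sampling for physics-informed neural networks, arXiv:2511.05452 (2025).

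[7] Z. Gao, L. Yan, T. Zhou, Failure-informed adaptive sampling for PINNs, SIAM J. Sci. Comput. 45 (2023) A1971–A1994.

[8] T. Wenzel, D. Winkle, G. Santin, B. Haasdonk, Adaptive meshfree approximation for linear elliptic partial differential equations with PDE-greedy kernel methods, arXiv:2207.13971 (2022).

[9] B. Haasdonk, G. Santin, T. Wenzel, D. Winkle, Refined rates of convergence for target-data dependent greedy generalized interpolation with Sobolev kernels, arXiv:2601.20407 (2026).

[10] J. Nocedal, S. J. Wright, Numerical Optimization, 2nd ed., Springer, 2006, Chapter 17.

[11] S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Springer, 2000.

[12] T. Wenzel, Sharp inverse statements for kernel approximation: Superconvergence and saturation, arXiv:2601.01808 (2026).

[13] M. R. Osborne, Finite Algorithms in Optimization and Data Analysis, Wiley, 1985.

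[14] D. Adil, R. Peng, S. Sachdeva, Fast, provably convergent IRLS algorithm for p-norm linear regression, NeurIPS (2019).

[15] M. E. Fisher, B. S. Goh, T. L. Vincent, Some stability conditions for discrete-time single species models, Bull. Math. Biol. 41 (1979) 861–875.

[16] N. V. Chawla, K. W. Bowyer, L. O. Hall, W. P. Kegelmeyer, SMOTE: Synthetic minority over-sampling technique, J. Artif. Intell. Res. 16 (2002) 321–357.

[17] A. Sakho, E. Malherbe, E. Scornet, Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants, arXiv:2402.03819 (2024).

[18] J. Duchon, Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines, RAIRO Anal. Numér. 12 (1978) 325–334.

[19] T. Hangelbroek, F. J. Narcowich, J. D. Ward, Kernel approximation on manifolds I: Bounding the Lebesgue constant, SIAM J. Math. Anal. 42 (2010) 1732–1760.

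[20] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Networks 4 (1991) 251–257.
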